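# ENTROPY IN PLACE OF FISHER INFORMATION AND LIKELIHOOD IN BOUNDED REGRESSION PROBLEMS WITH RANDOM DESIGN

Claude

*Autonomous unpublished manuscript*

ABSTRACT. We study regression with an i.i.d. design, squared prediction loss, and a response that takes values in $[0,1]$ but is otherwise arbitrary. The error densities are symmetric, with finite Fisher information and a regular Kullback–Leibler divergence between shifts. We show that the increase of entropy under convolution gives the exact rate of exchange between two such densities $f$ and $g$. Slightly more than $sn$ observations with errors $g$ achieve the risk of $n$ observations with errors $f$ in every problem, up to a constant factor and an exponentially small term, if and only if $s$ times the entropy increment of $g$ minus that of $f$ is nonnegative. The factor can be taken equal to one if and only if this difference is concave. The density need not be known: for every prior, a suitably tuned estimator built on the entropy of the symmetrized residuals attains the Bayes risk for known errors, up to factors $1+\delta$ on risk and sample size and an exponentially small term. Finally, our regularity condition holds if and only if every estimator can be protected against small symmetric perturbations of the error law at an arbitrarily small relative cost in risk and sample size.

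*Key words and phrases.* Entropy, regression, relative efficiency, adaptive estimation, robustness, comparison of channels.

## 1. INTRODUCTION

Suppose that we observe

$$y_i=\eta(\bar\theta,\xi_i)+\epsilon_i,\qquad i=1,2,\dots,\tag{1.1}$$

where $\bar\theta\in\Theta$ is unknown and the $\xi_i$ are i.i.d. with design measure $\mu$ on $\mathcal X$, independent of the errors. Unless stated otherwise, the errors are i.i.d. and symmetric. The spaces $\Theta$ and $\mathcal X$ are standard Borel, and $\eta$ is measurable with values in a known bounded interval, which we take to be $[0,1]$. We assume nothing about smoothness, identifiability or dimension. Threshold models, function classes and models whose dimension grows with the sample size are thus included.

Write $\eta_\theta=\eta(\theta,\cdot)$ and $\bar\eta=\eta_{\bar\theta}$. An estimator $T$ is a measurable function of the data and of $\xi$, with values in $[0,1]$. With $n$ observations and error law $F$, its risk is

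$$R_n(T,\bar\theta,F)=E\|T-\bar\eta\|^2,$$

the norm being that of $L^2(\mu)$. A *problem* is a model $(\mathcal X,\mu,\Theta,\eta)$ together with a prior $\pi$ on $\Theta$. We denote by $r_n(f)$ its Bayes risk when the error density $f$ is known. **No constant in this paper depends on the problem.**

Let $\mathrm{KL}$ denote the Kullback–Leibler divergence, and put $\mathcal K_f(t)=\mathrm{KL}(f\,\|\,f(\cdot+t))$ and $\mathcal I(f)=\int (f')^2/f$. We call $\mathcal D$ the class of symmetric, absolutely continuous densities with $\mathcal I(f)<\infty$ such that

$$\mathcal K_f(t)/t^2,\ \text{ given the value }\mathcal I(f)/2\text{ at }t=0,\ \text{ is finite and continuous on }[-1,1].\tag{1.2}$$

The maximum of this function is written $c_f$. The class contains the normal, Laplace, logistic, Student and Cauchy densities, and is stable under convolution with any symmetric law (Lemma 5.1).

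In a regular parametric model, $\mathcal I(f)$ measures the value of one observation, and the likelihood extracts this value. For unknown $f$, Pronzato and Thierry [17] proposed minimising the entropy, $\mathrm{ent}(g)=-\int g\log g$, of a kernel estimate formed from the symmetrized residuals. They set the goal of "blind asymptotic efficiency", see also [20]. Their limiting criterion is the entropy of a convolution of $f$, and they showed that its Hessian at $\bar\theta$ is the Fisher information matrix. This suggests that outside regular models one should keep the whole criterion rather than its Hessian. For a probability measure $\rho$ on $[0,1]$ and $X\sim\rho$ independent of $\epsilon\sim f$, define the *entropy increment*

$$\mathcal H_f(\rho)=I(X;X+\epsilon),\tag{1.3}$$

where $I$ is mutual information. It equals $\mathrm{ent}(f*\rho)-\mathrm{ent}(f)$ whenever $\mathrm{ent}(f)$ is finite. We prove three results.

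First, the entropy increment takes over the role of Fisher information (Theorem 4.2). Let $f,g\in\mathcal D$. The critical factor by which the sample size must be multiplied, when $f$ is replaced by $g$, is

$$s^*(g,f)=\sup_\rho\ \mathcal H_f(\rho)/\mathcal H_g(\rho),\tag{1.4}$$

the supremum being over nondegenerate $\rho$. Above $s^*$, the risk in every problem is preserved up to a constant factor and an exponentially small term. Below $s^*$, even consistency can be lost. A concavity condition on the same increments determines when the constant factor is one.

Second, the empirical entropy takes over the role of the likelihood (Theorem 5.7). For $f\in\mathcal D$, an estimator that does not use $f$ attains the Bayes risk for known $f$ in every problem, up to factors $1+\delta$ on risk and sample size and an exponentially small term. Its two tuning constants have only to pass thresholds that depend on $f$ and $\delta$. The errors need not be i.i.d.: independent fair signs, and an empirical distribution close to $f$ in each of three blocks of the sample, are enough.

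Third, $\mathcal D$ is exactly the class of symmetric laws at which every estimator can be made robust to small symmetric perturbations, at an arbitrarily small relative cost in risk and sample size (Theorem 5.4).

Adaptation to an unknown symmetric density in regular parametric models goes back to [18, 2, 14], and [1] combines it with robustness for a location parameter. See [12] for a recent treatment of kernel profile likelihoods. For smooth regression functions, [7] reduces a known density to Gaussian noise of variance $1/\mathcal I(f)$, and [22] adapts to an unknown conditional error law within an explicit constant of the minimax risk. These results rest on local expansions in a given model. Mixing over candidate procedures and error densities [21] applies more widely but loses constants. Laws with infinite Fisher information are treated in [4], for linear models and up to logarithmic factors in the sample size. Location experiments are compared in [11], and large samples from experiments with two parameter values in [16]. We know of no earlier determination of a rate of exchange that holds uniformly over regression models.

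Several tools are borrowed. The two conditions of Theorem 4.2 are the "more capable" and "less noisy" orders of Körner and Marton [10], applied to channels with erasures, and their tensorisation is classical. The concavity criterion is due to [5], and its link with quadratic divergences is developed in [13]. Part (ii) of Theorem 4.2 is a fairly direct application of those ideas. Lemma 2.1 is a variant of the exponential-weights bounds of [3, 23]. Replacing observations one at a time in a log-partition function is the interpolation method, used for instance in [15].

We use the distance $d(F,F')=\min E\min(1,|X-X'|)$, the minimum being over couplings of $F$ and $F'$. It metrises weak convergence, and

$$F(|x|>A+1)\le F'(|x|>A)+d(F,F').\tag{1.5}$$

For $\mathbf x\in\mathbb R^n$, $P_{\mathbf x}$ is the empirical distribution of $\pm x_1,\dots,\pm x_n$. If the $x_i$ are i.i.d. with symmetric density $f$, the Dvoretzky–Kiefer–Wolfowitz inequality shows that $\mathrm{Prob}\{d(P_{\mathbf x},f)>\tau\}$ is exponentially small in $n$, for each $\tau>0$.

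The estimator is defined in Section 2, and two examples follow in Section 3. Section 4 compares error densities. Section 5 treats robustness and blind efficiency, and Section 6 lists what remains open.

## 2. AN ESTIMATOR BUILT ON THE ENTROPY CRITERION

We use the logistic kernel $K(x)=e^{-x}/(1+e^{-x})^2$, for which $|K'|\le K$ and $|K''|\le K$. For $0<h\le1$, put $K_h=K(\cdot/h)/h$ and

$$\bar K(z,x)=\tfrac12[K_h(z-x)+K_h(z+x)],\qquad \hat f_{\mathbf x}=K_h*P_{\mathbf x}=\frac1n\sum_{i=1}^n\bar K(\cdot,x_i).$$

Fix an integer $k\ge2$, and set $\alpha=k^{-7}$ and $\beta=1-\alpha$. The sample consists of three blocks $B_0,B_1,B_2$, of sizes $n$, $m_1=\lfloor n/k^3\rfloor$ and $m_2=\lceil n/k\rceil$. For $n\ge k^3$ the total size is at most $(1+3/k)n$.

The block $B_0$ gives the criterion of [17],

$$J(\theta)=\mathrm{ent}(\hat f_{\mathbf e(\theta)}),\qquad e_i(\theta)=y_i-\eta(\theta,\xi_i),\quad i\in B_0 .$$

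Let $H$ be Huber's function, with $H(0)=0$ and $H'(x)=\max(-k,\min(k,x))$. The two small blocks give

$$Q_j(u)=k^{-3}\sum_{i\in B_j}H[y_i-u(\xi_i)],\qquad j=1,2 .$$

We first form the probability measure

$$\tilde\pi(d\theta)\propto\exp[-\beta nJ(\theta)-Q_1(\eta_\theta)]\,\pi(d\theta).\tag{2.1}$$

For $\vartheta=(\theta_1,\dots,\theta_k)$ let $u_\vartheta=k^{-1}\sum_j\eta_{\theta_j}$. With $\nu=\tilde\pi^{\otimes k}$, the *entropy estimator* is

$$\hat\eta=\frac{\int u_\vartheta\, e^{-Q_2(u_\vartheta)}\,\nu(d\vartheta)}{\int e^{-Q_2(u_\vartheta)}\,\nu(d\vartheta)}.\tag{2.2}$$

It uses neither $f$ nor $\mu$. The small blocks enter the proofs only through the following lemma.

**Lemma 2.1.** *Let $j\in\{1,2\}$. Suppose that the errors in $B_j$ are independent and symmetric, with $2/k+m_j^{-1}\sum_{i\in B_j}\mathrm{Prob}\{|\epsilon_i|>k-1\}\le\kappa<1$. Put $\lambda_j=m_j/(2k^3)$ and $S_j(u)=Q_j(\bar\eta)-Q_j(u)$. Then, for $u:\mathcal X\to[0,1]$,*

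$$-ES_j(u)\le\lambda_j\|u-\bar\eta\|^2,\qquad Ee^{S_j(u)}\le\exp[-(1-\kappa)\lambda_j\|u-\bar\eta\|^2].\tag{2.3}$$

*For $j=2$ and any probability measures $\nu,\nu'$ on $\Theta^k$ that do not depend on $B_2$, the function (2.2) satisfies*

$$(1-\kappa)E\|\hat\eta-\bar\eta\|^2\le\int\|u_\vartheta-\bar\eta\|^2\,\nu'(d\vartheta)+\mathrm{KL}(\nu'\|\nu)/\lambda_2 .\tag{2.4}$$

*Proof.* For $|t|\le1$ let $w=H(\epsilon_i+t)-H(\epsilon_i)$ and $p_i=\mathrm{Prob}\{|\epsilon_i|>k-1\}$. Then $|w|\le k|t|$. Since $EH'(\epsilon_i)=0$, we have $(1-p_i)t^2/2\le Ew\le t^2/2$. The inequality $e^{-x}\le1-x+x^2$, valid for $|x|\le1$, gives

$$Ee^{-w/k^3}\le1-(1-p_i-2/k)\,t^2/(2k^3).$$

Take $t=\bar\eta(\xi_i)-u(\xi_i)$, average over $\xi_i$ and use independence to get (2.3).

Now let $D(\vartheta)=(1-\kappa)\lambda_2\|u_\vartheta-\bar\eta\|^2$ and $\hat\nu\propto e^{S_2}\nu$. By Jensen's inequality,

$$(1-\kappa)\lambda_2\|\hat\eta-\bar\eta\|^2\le\int D\,d\hat\nu\le\log\int e^{S_2+D}d\nu-\log\int e^{S_2}d\nu .$$

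The first logarithm has nonpositive expectation by (2.3). Moreover $-\log\int e^{S_2}d\nu\le\mathrm{KL}(\nu'\|\nu)-\int S_2\,d\nu'$. Taking expectations and using (2.3) again proves (2.4). $\square$

## 3. EXAMPLES

As $p\to0$, one has $\mathcal H_f((1-p)\delta_0+p\delta_t)/p\to\mathcal K_f(t)$, see [19]. Hence, for $f,g\in\mathcal D$,

$$s^*(g,f)\ \ge\ \sup_{0<t\le1}\mathcal K_f(t)/\mathcal K_g(t)\ \ge\ \mathcal I(f)/\mathcal I(g).\tag{3.1}$$

**3.1. Example 1.** Take $f=\mathcal N(0,1)$ and $g=\mathcal N(0,\sigma^2)$, with $\sigma>1$. In Gaussian noise, mutual information is a concave function of the signal-to-noise ratio that vanishes at zero [8]. Thus $\sigma^2\mathcal H_g\ge\mathcal H_f$, and (3.1) gives $s^*=\sigma^2$, the classical value.

However, $s\mathcal H_g-\mathcal H_f$ is not concave for any $s$. Let $\rho$ be uniform on $\{0,a,\dots,ja\}$ and $\nu=\sum_i(-1)^i\binom ji\delta_{ia}$. The second derivative of $\mathcal H_g$ at $\rho$ in the direction $\nu$ is

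$$-\int\frac{(g*\nu)^2}{g*\rho}\ \sim\ -a^{2j}\int\frac{(g^{(j)})^2}{g}=-a^{2j}j!\,\sigma^{-2j},\qquad a\to0 .$$

Concavity would therefore require $s\ge\sigma^{2j}$ for all $j$. By Theorem 4.2, no fixed multiple of the sample size compensates exactly, in every problem, for an increase in the variance of normal errors.

**3.2. Example 2.** The second example of [17] concerns normal noise corrupted by a discrete interference. For an i.i.d. version, take $f=\mathcal N(0,\sigma^2)$ and $g=f*\frac12(\delta_{-1/2}+\delta_{1/2})$. As $\sigma\to0$, $\mathcal I(g)/\mathcal I(f)\to1$, so the interference is almost harmless in regular models.

On the other hand, $g(\cdot+1)\ge\frac12f(\cdot+\frac12)$. Convexity of $\mathrm{KL}$ then gives $\mathcal K_g(1)\le\log2+1/(4\sigma^2)$, whereas $\mathcal K_f(1)=1/(2\sigma^2)$. Therefore

$$s^*(g,f)\ge2/(1+4\sigma^2\log2),$$

which exceeds $1.94$ for $\sigma=0.1$. In some problems the interference thus nearly doubles the number of observations required.

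## 4. SOME PROPERTIES OF THE ENTROPY INCREMENT

**Lemma 4.1.** *For $f\in\mathcal D$ there is $c_f'>0$ such that, for every $\rho$ on $[0,1]$,*

$$c_f'\,\mathrm{Var}(\rho)\le\mathcal H_f(\rho)\le c_f\,\mathrm{Var}(\rho).$$

*Proof.* Write $f_t=f(\cdot-t)$, so that $\mathcal H_f(\rho)=\int\mathrm{KL}(f_t\|f*\rho)\,\rho(dt)$. Replacing $f*\rho$ by any other density can only increase this integral. The choice $f_{\bar t}$, with $\bar t$ the mean of $\rho$, gives the upper bound.

Pinsker's inequality and the triangle inequality give

$$\mathcal H_f(\rho)\ge\tfrac12\iint\mathrm{TV}(f_t,f_{t'})^2\,\rho(dt)\rho(dt').$$

The derivative of $t\mapsto E\arctan(\epsilon+t)$ is bounded away from zero on $[0,1]$. The total variation distance $\mathrm{TV}(f_t,f_{t'})$ is therefore at least a constant times $|t-t'|$. $\square$

**Theorem 4.2.** *Let $f,g\in\mathcal D$, $s>0$ and $\Psi=s\mathcal H_g-\mathcal H_f$. Consider the statement*

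$$r_{\lceil(s+\delta)n\rceil}(g)\le C\,r_n(f)+e^{-cn}\quad\text{for all problems and all }n\ge n_0 .\tag{4.1}$$

*(i) Statement (4.1) holds for every $\delta>0$, with some positive $C,c,n_0$ depending on $f,g,s,\delta$, if and only if $\Psi\ge0$, that is, $s\ge s^*(g,f)$. If $s<s^*(g,f)$, there are $\delta>0$ and a sequence of problems for which $r_n(f)\to0$ while $r_{\lceil(s+\delta)n\rceil}(g)$ has a positive limit.*

*(ii) Statement (4.1) holds for every $\delta>0$, with $C=1$ and some positive $c,n_0$, if and only if $\Psi$ is concave.*

*Proof.* **Sufficiency.** For a data set $\mathbf D$, let $r(\mathbf D)$ be the corresponding Bayes risk. Put $p=1/(1+s)$, $M=\lceil(1+\delta/(3s))n/p\rceil$ and $m=\lfloor\delta n/2\rfloor$. Given $\bar\theta\sim\pi$, generate three independent data sets:

- $\mathbf D_f$ has $M$ slots, each of which independently holds an observation with error density $f$ with probability $p$, and is otherwise empty;
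- $\mathbf D_g$ is defined in the same way, with density $g$ and probability $sp$;
- $\mathbf D'$ consists of $m$ observations with density $g$.

By Hoeffding's inequality, outside an event of probability at most $e^{-c'n}$, $\mathbf D_f$ has at least $n$ observations and $\mathbf D_g$ has at most $(s+\delta/2)n$, for large $n$. Hence

$$r(\mathbf D_f)\le r_n(f)+e^{-c'n},\qquad r_{\lceil(s+\delta)n\rceil}(g)\le r(\mathbf D_g,\mathbf D')+e^{-c'n}.\tag{4.2}$$

Let $U$ be a random variable that is independent of the data given $\bar\theta$. Pass from $\mathbf D_f$ to $\mathbf D_g$ one slot at a time. At a given step, let $\mathbf D$ denote the other slots, $\xi$ the design point of the current slot, and $X=\eta(\bar\theta,\xi)$. Let $\rho$ be the law of $X$ given $(\mathbf D,\xi)$, and $\rho_U$ its law given $(\mathbf D,\xi,U)$. By the chain rule, a slot of type $f$ adds $p\,E[\mathcal H_f(\rho)-\mathcal H_f(\rho_U)]$ to $I(U;\mathbf D)$. The step thus changes the information on $U$ by

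$$p\,E[\Psi(\rho)-\Psi(\rho_U)].\tag{4.3}$$

Suppose that $\Psi\ge0$ and take $U=\bar\theta$. Then $\rho_U$ is a point mass and $\Psi(\rho_U)=0$, so $I(\bar\theta;\mathbf D_g)\ge I(\bar\theta;\mathbf D_f)$. All these informations are finite by Lemma 4.1, and

$$I(\bar\theta;\mathbf D'\,|\,\mathbf D_g)\le I(\bar\theta;\mathbf D',\mathbf D_g,\mathbf D_f)-I(\bar\theta;\mathbf D_f)=I(\bar\theta;\mathbf D',\mathbf D_g\,|\,\mathbf D_f).$$

By the chain rule and Lemma 4.1, the left-hand side is at least $mc_g'\,r(\mathbf D_g,\mathbf D')$. Since observations are independent given $\bar\theta$, the right-hand side is at most the sum of the informations of the individual slots given $\mathbf D_f$. This sum is at most $(M+m)c_g\,r(\mathbf D_f)$. As $M/m$ is bounded, (4.2) yields (4.1).

Suppose now that $\Psi$ is concave. Then (4.3) is nonnegative for every binary $U$. Fix $x\in\mathcal X$ and take $U=\pm1$ with $E[U|\bar\theta]=\zeta\,[\bar\eta(x)-E\bar\eta(x)]$. For any data set $\mathbf D$,

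$$I(U;\mathbf D)=\tfrac12\zeta^2\,\mathrm{Var}\,E[\bar\eta(x)|\mathbf D]+O(\zeta^4),\qquad\zeta\to0 .$$

The expected posterior variance of $\bar\eta(x)$ is thus no larger under $\mathbf D_g$ than under $\mathbf D_f$. Integration in $x$ gives $r(\mathbf D_g)\le r(\mathbf D_f)$, and (4.2) yields (4.1) with $C=1$.

**Necessity.** For a pair $(U,X)$ with $X\in[0,1]$, let $I_f$ and $I_g$ be the values of $I(U;X+\epsilon)$ for $\epsilon\sim f$ and $\epsilon\sim g$. If either condition fails, there is a pair such that

$$I_f>sI_g,\qquad E\,\mathrm{Var}(X|U)<\mathrm{Var}(X).\tag{4.4}$$

Indeed, if $\Psi(\rho)<0$, take $U=X\sim\rho$, for which $E\,\mathrm{Var}(X|U)=0$. If $\Psi$ is not concave, some binary $U$ satisfies the first inequality. Let it take a third value with small probability $\zeta$, in which case $X$ is set to a fixed point different from its mean. The second inequality then holds. The first persists because, by the chain rule, $I_f$ and $I_g$ change by $O(\zeta\log(1/\zeta))$.

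Write $X=\phi(U,\omega)$, with $\omega$ uniform on $[0,1]$ and independent of $U$. Choose $\delta>0$ and $R$ with $(s+\delta)I_g<R<I_f$, and let $L=\lceil e^{nR}\rceil$. Define a problem as follows:

- the design point is $\xi=(U_1,\dots,U_L,j)$, made of independent copies of $U$ and an independent label $j$, uniform on $\{1,\dots,n^3\}$;
- the parameter is $\theta=(l,\omega_1,\dots,\omega_{n^3})$, uniform on $\{1,\dots,L\}\times[0,1]^{n^3}$;
- the response is $\eta(\theta,\xi)=\phi(U_l,\omega_j)$.

The risk is the mean squared error at a new design point. With probability tending to one, the labels of this point and of the $O(n)$ observations are all distinct. Given this event, the observations are the output of the memoryless channel $U\mapsto X+\epsilon$, fed with word $l$ of an i.i.d. random code of size $L$.

For $n$ observations with errors $f$, the rate of the code is below $I_f$, and Shannon's random coding theorem shows that $l$ can be decoded with probability tending to one. Hence $\limsup r_n(f)\le E\,\mathrm{Var}(X|U)$.

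For $\lceil(s+\delta)n\rceil$ observations with errors $g$, let $\imath$ be the information density between the transmitted word and the output. For any $\gamma$, every decoder succeeds with probability at most $\mathrm{Prob}\{\imath>\gamma\}+e^{\gamma}/L$. Take $\gamma=nR'$ with $(s+\delta)I_g<R'<R$. The bound then tends to zero by the law of large numbers. The posterior probabilities $p_l$ therefore satisfy $E\sum_lp_l^2\le E\max_lp_l\to0$.

The posterior mean at the new point is $\sum_lp_lE[X|U=U_l]$, where the $U_l$ are i.i.d. and independent of the data. It converges to $EX$ in mean square, so the Bayes risk tends to $\mathrm{Var}(X)$. Together with (4.4), this proves both converses. $\square$

The next lemma, a standard use of the minimax theorem, turns bounds on Bayes risks into pointwise bounds.

**Lemma 4.3.** *Let $\mathcal U$ be a set of densities and $b:\Theta\to[0,\infty)$. Suppose that for every finitely supported probability $\Pi$ on $\Theta\times\mathcal U$, some estimator satisfies $\int R_N(T,\theta,g)\,d\Pi\le\int b\,d\Pi$. Then one estimator satisfies $R_N(T,\theta,g)\le b(\theta)$ for all $\theta\in\Theta$ and $g\in\mathcal U$.*

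*Proof.* The estimators form a convex, weak\* compact subset of $L^\infty((\mu\otimes\mathrm{Leb})^N\otimes\mu)$. Each risk is a supremum of weak\* continuous affine functions of $T$, as one sees from $x^2=\sup_v(2vx-v^2)$. Thus $\int(R_N-b)\,d\Pi$ is convex and lower semicontinuous in $T$, and affine in $\Pi$. Under these conditions the minimum over $T$ is attained and commutes with the supremum over $\Pi$ [6]. $\square$

*Remark 4.4.* By Lemma 4.3, (4.1) has a form that involves no prior. For every estimator $T$ there is an estimator $T'$ with

$$R_{\lceil(s+\delta)n\rceil}(T',\theta,g)\le C\,R_n(T,\theta,f)+e^{-cn}\quad\text{for all }\theta .$$

In particular, (4.1) carries over to minimax risks.

## 5. ROBUSTNESS AND BLIND EFFICIENCY

Throughout, $f\in\mathcal D$, $f_h=K_h*f$ and $\varphi=K_h*\log f_h$. The function $\varphi$ is even. Since $|(\log f_h)'|\le1/h$, we have $|\varphi^{(j)}|\le h^{-j}$ for $j=1,2,3$.

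### 5.1. Comparison with the exact posterior

Let $\epsilon\sim f$ and $Z\sim K$ be independent, and put

$$L_t=\frac{f(\epsilon+t)}{f(\epsilon)},\qquad L_t^h=\frac{f_h(\epsilon+hZ+t)}{f_h(\epsilon+hZ)} .$$

Finiteness of $\mathcal K_f$ on $[-1,1]$ makes $\{f>0\}$ invariant under shifts up to null sets, so $f>0$ almost everywhere. Hence $EL_t=1$ and $L_t^h=E[L_t\,|\,\epsilon+hZ]$.

**Lemma 5.1.** *The convolution of $f$ with any symmetric law belongs to $\mathcal D$. Moreover, there are numbers $\zeta_h$, tending to zero with $h$, such that for every probability $\rho$ on $[-1,1]$,*

$$E\log\int L_t^h\,\rho(dt)-E\log\int L_t\,\rho(dt)\le\zeta_h\int t^2\rho(dt).\tag{5.1}$$

*Proof.* Let $\chi(x)=x-1-\log x\ge0$, so that $E\chi(L_t)=\mathcal K_f(t)$. Put $X_t=(L_t-1)/t$ and $X_0=(f'/f)(\epsilon)$. Since $f(\epsilon)X_t=\int_0^1f'(\epsilon+vt)\,dv$ and $f'$ is integrable, $t\mapsto X_t$ is continuous in $L^1$. Thus $\chi(L_t)/t^2$, with value $X_0^2/2$ at $t=0$, is continuous in probability. Its expectation is continuous by (1.2). By Scheffé's lemma it is continuous in $L^1$, hence uniformly integrable for $|t|\le1$.

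A convolution of $f$ has finite Fisher information, and its likelihood ratios are conditional expectations of the $L_t$. Continuity in probability holds for it by the same argument, and uniform integrability is inherited by Jensen's inequality. This gives (1.2) for the convolution.

Now let $\sigma^2=\int t^2d\rho$, $L=\int L_t\,d\rho$ and $L^h=\int L^h_t\,d\rho$. The left-hand side of (5.1) is $E\chi(L)-E\chi(L^h)$. As $h\to0$, $E[v(\epsilon)|\epsilon+hZ]\to v(\epsilon)$ in $L^1$ for bounded Lipschitz $v$. By density and contraction, this convergence holds uniformly on compact subsets of $L^1(f)$. Applying this to the $X_t$ gives $E|L-L^h|\le\gamma_h\sigma$, where $\gamma_h\to0$ does not depend on $\rho$.

On $\{\chi\le A\}$, $|\chi'|$ is bounded by a constant times $\sqrt\chi$. The function $\min(\chi,A\sigma^2)$ therefore has Lipschitz constant at most $C_A\sigma$. Convexity of $\chi$ gives

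$$(\chi(L)-A\sigma^2)_+\le\int(\chi(L_t)-At^2)_+\,d\rho .$$

Consequently

$$E\chi(L)-E\chi(L^h)\le\sigma^2\Big[C_A\gamma_h+\sup_tE\big(\chi(L_t)/t^2-A\big)_+\Big].$$

Let $h\to0$ and then $A\to\infty$. $\square$

We now draw $\bar\theta\sim\pi$ and introduce a *reference sample* $(\xi_i,\bar\eta(\xi_i)+\epsilon_i^0)$, $i\le n$, with i.i.d. errors $\epsilon_i^0\sim f$. Let the $Z_i\sim K$ be independent of everything else, and put

$$\Delta_i(\theta)=\bar\eta(\xi_i)-\eta_\theta(\xi_i),\qquad e_i^0=\epsilon_i^0+\Delta_i,\qquad q(\theta)=\|\eta_\theta-\bar\eta\|^2 .$$

Consider the following random functions of $\theta$:

$$\ell=\sum_i\log\frac{f(e^0_i)}{f(\epsilon^0_i)},\qquad \ell_h=\sum_i\log\frac{f_h(e^0_i+hZ_i)}{f_h(\epsilon^0_i+hZ_i)},\qquad \tilde\ell=E_Z\ell_h=\sum_i[\varphi(e_i^0)-\varphi(\epsilon_i^0)].$$

For any random function $Y$, let $\pi_Y\propto e^Y\pi$ and

$$\Phi(Y)=E\log\int e^{Y(\theta)}\pi(d\theta).$$

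The functional $\Phi$ is nondecreasing and convex. For a $\sigma$-field $\mathcal G$, Jensen's inequality gives

$$\Phi(E[Y|\mathcal G])\le\Phi(Y)\le\Phi(\log E[e^Y|\mathcal G]).\tag{5.2}$$

The measures $\pi_\ell$ and $\pi_{\ell_h}$ are the exact posteriors given the reference sample and given that sample blurred by the $hZ_i$. We denote averages with respect to them by $\langle\cdot\rangle$ and $\langle\cdot\rangle_h$. Given the corresponding sample, a posterior draw is exchangeable with $\bar\theta$. In particular $E\langle q\rangle=2r_n(f)$, $E\langle q\rangle_h=2r_n(f_h)$ and $E\langle\tilde\ell\rangle=0$.

Both $-\Phi(\ell)$ and $E\,\mathrm{KL}(\pi_\ell\|\pi)$ equal the mutual information between $\bar\theta$ and the reference sample. Thus, for bounded $Y$,

$$0\le E\,\mathrm{KL}(\pi_\ell\|\pi_Y)=\Phi(Y)-\Phi(\ell)-E\langle Y\rangle .\tag{5.3}$$

**Lemma 5.2.** *One has $\Phi(-c_fnq)\le\Phi(\ell)$. If $\zeta_h\le\alpha e^{-c_f}/2$, then*

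$$\Phi(\tilde\ell-\alpha nq)\le\Phi(\ell_h-\alpha nq)\le\Phi(\ell),\qquad \Phi(\ell_h)\le\Phi(\ell)+2\alpha n\,r_n(f_h).\tag{5.4}$$

*Proof.* Since $E[\ell|\bar\theta]\ge-c_fnq$, the first claim follows from (5.2), as does the first inequality of (5.4).

For the second, replace the terms $\log L$ of $\ell$ by $\log L^h-\alpha q$ one at a time, where $L$ and $L^h$ now denote the likelihood ratios of observation $i$. Let $\varpi$ be the probability on $\Theta$ formed from $\pi$ and the other $n-1$ terms, and let $\varpi'\propto L^h\varpi$. Condition on $\bar\theta$ and on the other observations. The step changes $\Phi$ by the mean of

$$E\log\frac{\int L^hd\varpi}{\int L\,d\varpi}+E\log\int e^{-\alpha q}d\varpi'\ \le\ \zeta_h\int q\,d\varpi-\frac\alpha2E\int q\,d\varpi' .$$

Here we used (5.1) given $\xi_i$, and $e^{-x}\le1-x/2$ on $[0,1]$. For each $\theta$, $E\log L^h(\theta)\ge-c_f$, because $\mathcal K_{f_h}\le\mathcal K_f$. Also $E\log\int L^hd\varpi\le0$. Jensen's inequality then gives $E[L^h(\theta)/\int L^hd\varpi]\ge e^{-c_f}$. So $E\int q\,d\varpi'\ge e^{-c_f}\int q\,d\varpi$, and no step increases $\Phi$.

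Finally, $\Phi(\ell_h)-\Phi(\ell_h-\alpha nq)=-E\log\langle e^{-\alpha nq}\rangle_h\le2\alpha n\,r_n(f_h)$. $\square$

In the next lemma, the actual block $B_0$ is defined on the same probability space as the reference sample.

**Lemma 5.3.** *Let $k\ge8(c_f+2)$ and $n\ge k^3$. Suppose that each of $B_1$ and $B_2$ satisfies the assumptions of Lemma 2.1 with $\kappa\le1/2$, conditionally on everything else. In (2.1), use $-nJ(\theta)$ or any other statistic of $B_0$, and suppose that it equals $\Lambda+W$ up to a term free of $\theta$. Assume that $\Lambda$ and $W$ are bounded, and that*

$$E[e^{\pm W(\theta)/\alpha}\,|\,\mathcal G]\le e^{nq(\theta)}\quad\text{for all }\theta,\tag{5.5}$$

*for some $\sigma$-field $\mathcal G$ with respect to which $\bar\theta$ is measurable. Then*

$$(1-\kappa)E\|\hat\eta-\bar\eta\|^2\le(1+5/k)\,r_n(f)+2k^5\mathcal E/n,$$

*where $\mathcal E=[\Phi(\Lambda-\alpha nq)-\Phi(\ell)-E\langle\Lambda\rangle]_+$.*

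*Proof.* We have $\tilde\pi=\pi_Y$ with $Y=\beta(\Lambda+W)+S_1(\eta_\theta)$. Put

$$Y_\pm=\pm\beta W/\alpha-(c_f+1)nq .$$

By (5.5), (5.2) and Lemma 5.2, $\Phi(Y_\pm)\le\Phi(-c_fnq)\le\Phi(\ell)$.

Note that $\lambda_1/2\ge k\alpha n/8\ge(c_f+2)\alpha n$. Integrate out $B_1$ by means of (5.2) and (2.3), and use the convexity of $\Phi$. This gives

$$\Phi(Y)\le\Phi\big(\beta(\Lambda-\alpha nq)+\alpha Y_+\big)\le\beta\,\Phi(\Lambda-\alpha nq)+\alpha\,\Phi(\ell).$$

Applied to $Y_-$, (5.3) gives $E\langle Y_-\rangle\le0$, whence $-\beta E\langle W\rangle\le\lambda_1E\langle q\rangle$. Also $-E\langle S_1\rangle\le\lambda_1E\langle q\rangle$ by (2.3). Applied to $Y$, (5.3) therefore yields

$$E\,\mathrm{KL}(\pi_\ell\|\tilde\pi)\le\mathcal E+4\lambda_1r_n(f).$$

Use (2.4) with $\nu'=\pi_\ell^{\otimes k}$. The integral there has expectation $(1+1/k)r_n(f)$, and $\mathrm{KL}(\nu'\|\nu)=k\,\mathrm{KL}(\pi_\ell\|\tilde\pi)$. The result follows from $\lambda_1/\lambda_2\le k^{-2}$ and $k/\lambda_2\le2k^5/n$. $\square$

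From now on we take $\kappa=3/k+\int_{|x|>k-2}f$, which tends to zero as $k\to\infty$.

Condition (5.5) will be checked with an elementary bound. Put $\bar\omega=5h^{-3}$. Suppose that $w(0)=0$ and $|w'|+|w''|\le\omega\le\bar\omega$ on $[-1,1]$, and let $t$ be a symmetric random variable in $[-1,1]$. A second-order Taylor expansion shows that

$$Ee^{\pm\gamma w(t)}\le1+C_\gamma\,\omega\,Et^2,\tag{5.6}$$

with $C_\gamma\ge1$ depending only on $\gamma$ and $h$.

Suppose that the actual errors in $B_0$ are $\varsigma_ia_i$ and the reference errors are $\varsigma_ib_i$, with the same fair signs $\varsigma_i$ and the same design points. Given $\bar\theta$, the variables $t_i=\varsigma_i\Delta_i(\theta)$ are i.i.d. and symmetric, with $Et_i^2=q(\theta)$. Define

$$W_1=\sum_i[\varphi(a_i+t_i)-\varphi(a_i)-\varphi(b_i+t_i)+\varphi(b_i)].\tag{5.7}$$

Then $\sum_i\varphi(e_i(\theta))=\tilde\ell+W_1$, up to a term free of $\theta$. The $i$th term of (5.7) satisfies (5.6) with $\omega=\bar\omega\min(1,|a_i-b_i|)$.

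### 5.2. Robustness to perturbations of the error law

**Theorem 5.4.** *For a symmetric law $F_0$, the following are equivalent.*

*(a) $F_0$ has a density in $\mathcal D$.*

*(b) For every $\delta>0$ there are $\tau>0$ and $n_0$ with the following property. In every model, for every $n\ge n_0$ and every estimator $T$, there is an estimator $T'$ such that*

$$R_{\lceil(1+\delta)n\rceil}(T',\theta,F)\le(1+\delta)\,R_n(T,\theta,F_0)$$

*for all $\theta\in\Theta$ and all symmetric laws $F$ with $d(F,F_0)\le\tau$.*

*Proof.* Assume (a), and let $f$ be the density. Choose $k\ge\max\{8(c_f+2),3/\delta\}$ so large that $\kappa\le1/2$ and $(1+5/k)/(1-\kappa)\le1+\delta$. Choose $h$ as in Lemma 5.2, and then $\tau$ with $2\tau\le1/k$ and $2\tau\bar\omega C_{1/\alpha}\le1$.

Let $\mathcal U$ be the set of symmetric densities within distance $2\tau$ of $f$. Draw $(\bar\theta,g)$ from a finitely supported $\Pi$ on $\Theta\times\mathcal U$, with first marginal $\pi$. Given $(\bar\theta,g)$, couple the absolute values of the actual and reference errors, independently for each $i$, so that $E\min(1,|a_i-b_i|)\le2\tau$.

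Apply Lemma 5.3 to the statistic $\sum_i\varphi(e_i(\theta))$, with $\Lambda=\tilde\ell$, $W=W_1$ and $\mathcal G=\sigma(\bar\theta,g)$. The assumption on $B_1,B_2$ follows from (1.5), and (5.5) follows from (5.6). Moreover $\mathcal E=0$ by (5.4). The resulting estimator has $\Pi$-average risk at most

$$(1+\delta)r_n(f)\le(1+\delta)\int R_n(T,\theta,f)\,d\Pi .$$

Lemma 4.3 gives an estimator with the required bound on $\Theta\times\mathcal U$. To cover laws without a density, apply it after adding independent $\mathcal N(0,\tau^2)$ noise to the observations, and average over this noise. This proves (b).

Assume (b). Let $f_h$ now be the density of $K_h*F_0$, and let $\mathcal K(t)\in[0,\infty]$ be the divergence between $F_0$ and its shift by $t$. By symmetry it is even in $t$. We use Stein's lemma: there exist events $A_n$ with $P^n(A_n)\to1$ and $Q^n(A_n)=O(e^{-na})$ if $a<\mathrm{KL}(P\|Q)$, and there are none, even along a subsequence, if $a>\mathrm{KL}(P\|Q)$.

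Take a single design point and the two responses $0$ and $t\in(0,1]$. For $a<\mathcal K(t)$, an estimator of the form $T=t1_{A_n}$ has risk $o(1)$ at $t$ and $O(e^{-na})$ at $0$. If $d(f_h,F_0)\le\tau$, the same holds for $T'$ under $f_h$. The events $\{T'>t/2\}$ then show that $a\le(1+\delta)\mathcal K_{f_h}(t)$. Hence, for all small $h$,

$$\mathcal K_{f_h}\le\mathcal K\le(1+\delta)\mathcal K_{f_h}\quad\text{on }[-1,1].$$

Each $f_h$ satisfies (1.2), because $(\log f_h)''$ is bounded and continuous. Therefore $\mathcal K(t)/t^2$ is bounded, and is the uniform limit of $\mathcal K_{f_h}(t)/t^2$. It extends continuously to $t=0$, with the finite value $\lim_h\mathcal I(f_h)/2$.

Fisher information is weakly lower semicontinuous, is not increased by convolution, and is finite only for absolutely continuous densities [9, Chapter 4]. Thus $\mathcal I(F_0)=\lim_h\mathcal I(f_h)<\infty$, and (a) follows. $\square$

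### 5.3. The nonlinear part of the entropy criterion

For a vector $\mathbf x$ of any length $n$, let $G(\mathbf x)=n\,\mathrm{KL}(\hat f_{\mathbf x}\|f_h)$, with $G=0$ for the empty vector. This function is even in each coordinate, and

$$-n\,\mathrm{ent}(\hat f_{\mathbf x})=\sum_i\varphi(x_i)+G(\mathbf x).\tag{5.8}$$

With $v=\log(\hat f_{\mathbf x}/f_h)$, differentiation gives

$$\partial_iG=(K_h*v')(x_i),\qquad \partial_i^2G=(K_h'*v')(x_i)+\int\frac{[\partial_x\bar K(z,x_i)]^2}{n\hat f_{\mathbf x}(z)}\,dz .\tag{5.9}$$

We have $|v'|\le2/h$, $|\partial_x\bar K|\le\bar K/h$ and $\bar K(\cdot,x_i)\le n\hat f_{\mathbf x}$. Hence $|\partial_iG|\le2/h$ and $|\partial_iG|+|\partial_i^2G|\le\bar\omega$.

Split the indices into sets $I$ and $O$, with $|O|\le un$ and $u\le1/2$. Then

$$G(\mathbf x_I)+G(\mathbf x_O)-G(\mathbf x)=|I|\,\mathrm{KL}(\hat f_{\mathbf x_I}\|\hat f_{\mathbf x})+|O|\,\mathrm{KL}(\hat f_{\mathbf x_O}\|\hat f_{\mathbf x}).$$

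This lies between $0$ and $n\,\mathrm{ent}_2(u)$, where $\mathrm{ent}_2$ is the binary entropy. With $\Xi(u)=2u/h+\mathrm{ent}_2(u)$, we obtain for $\mathbf t\in[-1,1]^n$

$$\big|G(\mathbf x+\mathbf t)-G(\mathbf x)-G(\mathbf x_I+\mathbf t_I)+G(\mathbf x_I)\big|\le n\,\Xi(u).\tag{5.10}$$

Parameters near $\bar\theta$ and far from $\bar\theta$ require different arguments.

**Lemma 5.5.** *Given $h$ and $\gamma$, there are positive $\tau,q_0,n_0$ with the following property. Let $n\ge n_0$ and $d(P_{\mathbf a},f)\le\tau$. Let the $t_i$ be i.i.d. and symmetric in $[-1,1]$, with $q=Et_i^2\le q_0$. Then*

$$E\exp\{\pm\gamma[G(\mathbf a+\mathbf t)-G(\mathbf a)]\}\le e^{nq}.$$

*Proof.* Put $C=C_{2\gamma}$ and $\zeta=1/(2C)$, and choose $A$ with $\int_{|x|>A-1}f\le\zeta/(2\bar\omega)$.

Suppose that $n\to\infty$ and $d(P_{\mathbf x},f)\to0$, with $|x_i|\le A+1$. Then $\hat f_{\mathbf x}\to f_h$ and $\hat f'_{\mathbf x}\to f_h'$ pointwise. Both expressions in (5.9) tend to zero by dominated convergence, since $K_h(z\pm x_i)\le e^{(A+1)/h}K_h(z)$. We can thus choose $\tau\le\zeta/(2\bar\omega)$ such that, for large $n$,

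$$|\partial_iG|+|\partial_i^2G|\le\zeta\quad\text{whenever }d(P_{\mathbf x},f)\le3\tau\text{ and }|x_i|\le A+1 .$$

Add the $t_i$ to $\mathbf a$ one at a time. Once $t_1,\dots,t_{i-1}$ have been added, let $\omega_i$ be the maximum of $|\partial_iG|+|\partial_i^2G|$ as coordinate $i$ ranges over $[a_i-1,a_i+1]$. It depends only on $t_1,\dots,t_{i-1}$. With $\Omega=\sum_i\omega_i$, successive conditioning and (5.6) give

$$E\exp\{\pm2\gamma[G(\mathbf a+\mathbf t)-G(\mathbf a)]-Cq\Omega\}\le1 .\tag{5.11}$$

By (1.5), at most $n\zeta/\bar\omega$ of the $|a_i|$ exceed $A$. If $\sum_i|t_i|\le\tau n$ and $n\ge1/\tau$, all the vectors involved are within the range $d(P_{\mathbf x},f)\le3\tau$, so $\Omega\le2\zeta n=n/C$.

Take $q_0=\tau^2/(4C\bar\omega)$. Then $E|t_i|\le\tau/2$, and Hoeffding's inequality gives $\mathrm{Prob}\{\sum_i|t_i|>\tau n\}\le e^{-n\tau^2/2}$. Since $\Omega\le\bar\omega n$ always, we get for large $n$

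$$Ee^{Cq\Omega}\le e^{nq}+e^{-n\tau^2/2}(e^{C\bar\omega nq}-1)\le e^{nq}+nq\le e^{2nq}.$$

Combine this with (5.11) by the Cauchy–Schwarz inequality. $\square$

**Lemma 5.6.** *Let $V(\theta)=G(\mathbf e^0(\theta))-G(\boldsymbol\epsilon^0)$. Given $h$, $\alpha$ and $q_0\in(0,1]$, there is $c>0$ such that, for large $n$,*

$$\Phi(\tilde\ell+V1_{\{q>q_0\}}-\alpha nq)\le\Phi(\ell_h)+e^{-cn}.$$

*Proof.* Put $\zeta=\alpha q_0/5$. Choose $0<u\le1/2$ with $\Xi(u)+u\log(1/\zeta)\le\zeta$, and $A$ with $\int_{|x|>A}f\le u/2$. Let $I=\{i:|\epsilon_i^0|\le A\}$. The event $\mathcal A=\{n-|I|\le un\}$ fails with probability at most $e^{-nu^2/2}$.

There are finitely many even densities $g_1,\dots,g_L$ such that every mixture of the $\bar K(\cdot,x)$, $|x|\le A+1$, is bounded by $e^\zeta g_j$ for some $j$. To see this, move the locations to a fine grid, using $\bar K(\cdot,x)\le e^{|x-x'|/h}\bar K(\cdot,x')$, then round the weights upwards to a fine grid and normalise. Define

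$$v_j=\log[(1-\zeta)g_j/f_h+\zeta],\qquad \Gamma(\theta)=\max_j\sum_{i=1}^nv_j(e_i^0(\theta)+hZ_i).$$

Then $v_j\ge\log\zeta$ and $\int f_he^{v_j}=1$. The quantity $\Gamma(\theta)$ depends only on $\theta$ and on the blurred sample. Exchangeability therefore gives

$$E\langle e^\Gamma\rangle_h=Ee^{\Gamma(\bar\theta)}\le L .$$

On $\mathcal A$, for each $\theta$ there is $j$ with $\log(\hat f_{\mathbf e^0_I}/f_h)\le v_j+3\zeta$. By (5.10) and $G\ge0$,

$$V\le G(\mathbf e_I^0)+n\Xi(u)\le\sum_{i\in I}(K_h*v_j)(e_i^0)+3\zeta n+n\Xi(u)\le E_Z\Gamma+4\zeta n .$$

Hence, on $\mathcal A$,

$$\tilde\ell+V1_{\{q>q_0\}}-\alpha nq\le E_Z\big[\ell_h+(\Gamma-\zeta n)1_{\{q>q_0\}}\big].$$

Outside $\mathcal A$ the same inequality holds with $Cn$ added on the right, because $V\le2n/h$ and $\Gamma\ge n\log\zeta$. By (5.2), the quantity to be bounded is at most

$$\Phi(\ell_h)+E\log\big(1+e^{-\zeta n}\langle e^\Gamma\rangle_h\big)+Cne^{-nu^2/2}\le\Phi(\ell_h)+Le^{-\zeta n}+Cne^{-nu^2/2}.\qquad\square$$

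### 5.4. Blind efficiency of the entropy estimator

**Theorem 5.7.** *Let $f\in\mathcal D$ and $0<\delta<1$. For all $k\ge k_0(f,\delta)$ and $h\le h_0(f,\delta,k)$, there are positive $\tau,c,n_0$ with the following property. In every problem and for all $n\ge n_0$, the estimator (2.2), which uses $N=n+m_1+m_2$ observations, satisfies*

$$E\|\hat\eta-\bar\eta\|^2\le(1+\delta)\,r_{\lfloor(1-\delta)N\rfloor}(f)+e^{-cN},\qquad\bar\theta\sim\pi,\tag{5.12}$$

*in each of the following cases:*

*(i) the errors are i.i.d. with density $f$;*

*(ii) $\epsilon_i=\varsigma_ia_i$, where the $\varsigma_i$ are independent fair signs and the $a_i\ge0$ are fixed numbers with $d(P_{\mathbf a},f)\le\tau$ in each of the three blocks.*

*Proof.* Case (i) follows from case (ii) by conditioning on the $|\epsilon_i|$, since the condition on the blocks fails with exponentially small probability. We prove (ii), with $k$ as in Lemma 5.3, $h$ as in Lemma 5.2 and $\tau\le1/k$. By (1.5), the blocks $B_1$ and $B_2$ satisfy the assumptions of Lemma 2.1.

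Draw the absolute values $b_1,\dots,b_n$ of the reference errors independently of everything else. The event $\mathcal B=\{d(P_{\mathbf b},f)\le\tau\}$ fails with exponentially small probability. Rearrange the $a_i$, $i\in B_0$, so as to minimise $\sum_i\min(1,|a_i-b_i|)$. This does not change the risk of $\hat\eta$, because the $(\xi_i,\varsigma_i)$ are i.i.d. and $J$ is symmetric in the observations. An optimal coupling of two empirical measures on $n$ points is given by a permutation, so that on $\mathcal B$

$$\sum_i\min(1,|a_i-b_i|)\le2\tau n .\tag{5.13}$$

Set $\epsilon_i^0=\varsigma_ib_i$ and $t_i=\varsigma_i\Delta_i$. Then $V=G(\mathbf b+\mathbf t)-G(\mathbf b)$. Put $V'=G(\mathbf a+\mathbf t)-G(\mathbf a)$. By (5.7) and (5.8), $-nJ(\theta)$ equals $\tilde\ell+W_1+V'$ up to a term free of $\theta$. Take $q_0$ from Lemma 5.5 with $\gamma=2/\alpha$, and decompose this sum as $\Lambda+W$, where

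$$W_2=V'1_{\{q\le q_0\}}+(V'-V)1_{\{q>q_0\}},\qquad W=(W_1+W_2)1_{\mathcal B},$$

$$\Lambda=\tilde\ell+V1_{\{q>q_0\}}+(W_1+W_2)1_{\mathcal B^c}.$$

We check (5.5) with $\mathcal G=\sigma(\bar\theta,\mathbf b)$, decreasing $\tau$ if necessary while keeping $q_0$ fixed. Only the event $\mathcal B$ matters.

By (5.6) and (5.13), $E[e^{\pm\gamma W_1}|\mathcal G]\le e^{nq}$ as soon as $2\tau\bar\omega C_\gamma\le1$. For $q\le q_0$, Lemma 5.5 gives the same bound for $W_2$. For $q>q_0$, apply (5.10) to $\mathbf a$ and to $\mathbf b$ with $I=\{i:|a_i-b_i|<1\}$. Using $|\partial_iG|\le2/h$, we get

$$|V'-V|\le n\,[2\Xi(2\tau)+8\tau/h]\le nq_0/\gamma$$

for small $\tau$, so the bound holds for $W_2$ in this case too. The Cauchy–Schwarz inequality yields (5.5).

It remains to bound $\mathcal E$. For a given reference sample, $\tilde\ell+V1_{\{q>q_0\}}$ is bounded and changes sign when $\theta$ and $\bar\theta$ are interchanged. Its posterior average therefore has expectation zero. The last term of $\Lambda$ is $O(n)$ and vanishes on $\mathcal B$, so its contribution to $\mathcal E$ is exponentially small. Lemma 5.6 and (5.4) now give $\mathcal E\le2\alpha n\,r_n(f_h)+e^{-cn}$. By Lemma 5.3, for large $n$,

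$$(1-\kappa)E\|\hat\eta-\bar\eta\|^2\le(1+5/k)\,r_n(f)+4k^{-2}r_n(f_h)+e^{-cn}.$$

Let $n'=\lfloor(1-\delta)N\rfloor$. If $k\ge6/\delta$, then $\lceil(1+\delta/2)n'\rceil\le n$, and in particular $r_n(f)\le r_{n'}(f)$. For small $h$, Theorem 5.4, applied with $\delta/2$ to the Bayes estimator, gives $r_n(f_h)\le2r_{n'}(f)$. Thus (5.12) holds once $(1+5/k+8/k^2)/(1-\kappa)\le1+\delta$. $\square$

*Remark 5.8.* Theorems 4.2 and 5.7 combine as follows. Let $f,g\in\mathcal D$ and $s>s^*(g,f)$. With about $sn$ observations whose error density $g$ it does not know, the suitably tuned estimator (2.2) has Bayes risk at most $Cr_n(f)+e^{-cn}$ in every problem, for large $n$. For $s<s^*(g,f)$ no estimator has this property, even if it knows $g$.

*Remark 5.9.* Suppose that $\mu$ is symmetric and $\eta(\theta,-\xi)=1-\eta(\theta,\xi)$, as in a linear model centred at $1/2$. Replace each $(\xi_i,y_i)$ by $(-\xi_i,1-y_i)$, independently with probability $1/2$. This preserves the law of the design and gives the errors independent fair signs. Case (ii) then applies to any fixed error sequence that satisfies the condition on the blocks. The use of the entropy criterion with dependent interference, tried empirically in [17], thus has a theoretical counterpart for i.i.d. designs.

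## 6. CONCLUSIONS AND FURTHER DEVELOPMENTS

For bounded responses, i.i.d. designs, squared prediction loss and densities in $\mathcal D$, the entropy criterion of [17] has two roles that do not depend on the model. Its population version determines how many observations with one error density replace an observation with another. The ratio of Fisher informations is only a lower bound for this number, and Example 2 shows that the gap can be large. Its empirical version can stand for the unknown likelihood, with an arbitrarily small asymptotic loss in Bayes risk and sample size, apart from an exponentially small term.

Theorem 5.7 concerns the weighted average (2.2), not the minimiser of the criterion. Its tuning constants were chosen for the proof, and we make no claim about computation. Three questions remain. The best factor $C$ in (4.1) is not known when $s\mathcal H_g-\mathcal H_f$ is nonnegative but not concave. A data-driven choice of $h$ and $k$ is desirable. Finally, unbounded responses and fixed or sequential designs are outside the reach of the present proofs.
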